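# Learning loopy latent graphical models with long-range correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exact recovery of the graph of a graphical model, including its hidden nodes, when the graph has no short cycles. Anandkumar and Valluvan solved this problem for Ising models with correlation decay, using $\theta_{\min}^{-\delta\eta(\eta+1)-2}\log p$ samples. Here $p$ is the number of observed nodes, $\theta_{\min}$ is the weakest edge potential, $\delta$ is a depth, and $\eta\ge1$ measures the spread of edge strengths. We show that decay is needed only among the hidden variables after the observed ones are fixed. For ferromagnetic models, no decay assumption is needed at any temperature. In both cases $O(\log p)$ samples and polynomial time suffice when the model bounds are fixed. In the original high-temperature regime, we reduce the exponent $\delta\eta(\eta+1)+2$ to at most $2\delta+2$ and prove that this is optimal.

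## 1. Introduction

A latent graphical model explains the dependence among observed variables by a graph in which some nodes are never seen. Structure estimation asks how many hidden nodes there are and how all the nodes are connected. For trees the problem is well understood. Correlations multiply along paths, so their logarithms give a metric from which the tree can be read.

Anandkumar and Valluvan [1] extended this approach to graphs whose cycles are long. Their main theorem assumes $\Delta\tanh\theta_{\max}<1$, where $\Delta$ is the maximum degree and $\theta_{\max}$ is the strongest edge potential. This makes the effect of cycles on correlations negligible. At lower temperatures the cycles can have a macroscopic effect however long they are, and correlations need not be even approximately multiplicative.

Can the hidden graph still be found when there are long-range correlations? And at high temperature, must the sample complexity deteriorate when strong and weak edges are mixed? This paper addresses both questions.

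### 1.1. Our approach and contributions

We replace the correlation of two observed variables by their odds ratio given all other observed variables. Its deviation from one factorizes approximately along the hidden path joining them. The error depends only on the conditional law of the hidden variables.

- **Conditional decay suffices** (Theorem 1). Edges that touch an observed node may have any bounded strength and either sign. The result also extends to general finite alphabets (Theorem 4).
- **Ferromagnets need no decay assumption** (Theorem 2). This includes zero-field models whose hidden nodes form a large, strongly coupled component.
- **The factor involving $\eta$ is unnecessary** (Theorems 3 and 5). When $(\Delta-1)\tanh\theta_{\max}<1$, we determine the optimal exponent of $\theta_{\min}$.

All the upper bounds use one reconstruction procedure, which represents each hidden node by a class of triples of observed nodes.

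### 1.2. Related work

Distance methods for latent trees include [8, 9, 11, 18]. We borrow the notion of depth from [11], distorted metrics from [18], and determinant distances from [19]. Locating branch points along a short path by three-point formulas follows [9].

Fully observed Ising models can be learned at every temperature [3, 17]. Bresler, Mossel and Sly [6] also recover hidden nodes that are well separated from one another. Gu [15] proves identifiability results for bipartite latent graphs.

Algorithms for restricted Boltzmann machines [4, 5, 14] allow long-range correlations. They recover the Markov blankets or the distribution of the observed variables, rather than the hidden graph. The extension in [5] to general latent ferromagnets assumes bounded Markov blankets, whereas here a blanket may contain every other observed node.

We use two ideas from this line of work: greedy influence maximization [5], and polynomial approximation followed by $\ell_1$-constrained regression [14]. Our polynomial approximation combines Weitz's recursion [20] with Barvinok's interpolation method [2].

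A remark in [1], based on Dembo and Montanari [10], points to ferromagnets with strictly positive node potentials as a tractable case. Theorem 2 allows zero fields and uses the comparison of free and plus boundaries from [10]. To our knowledge, [1] is the strongest previous guarantee for recovering discrete latent graphs of large girth with an unrestricted hidden subgraph.

## 2. System model

### 2.1. Graphical models

Let $G=(W,E)$ be a finite simple graph. Its nodes are divided into an observed set $V$ of size $p\ge2$ and a hidden set $H$. The Ising model is

$$P(x)\propto\exp\Big(\sum_{uv\in E}\theta_{uv}x_ux_v+\sum_{u\in W}\phi_ux_u\Big),\qquad x\in\{\pm1\}^W .$$

We put $\theta_{uv}=0$ for nonedges. The *width* is $\max_u(|\phi_u|+\sum_v|\theta_{uv}|)$. We write $\rho_{uv}$ for the correlation coefficient of $X_u$ and $X_v$, and $X_S=+$ for the event that all spins in $S$ equal $+1$.

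An estimator receives $n$ independent samples of $X_V$ and the numerical bounds in the hypotheses. It *recovers* $G$ if its output equals $G$ up to relabeling $H$. Throughout, $\kappa\in(0,1)$ is the permitted failure probability.

### 2.2. Girth and depth

Paths are self-avoiding. A path is *latent* if all its interior nodes are hidden. The *latent girth* $g_H$ is the least length of a cycle containing at most three observed nodes. It is at least the ordinary girth.

A *leg* at a hidden node is a latent path from that node to $V$. The graph has *depth at most $D$* if every hidden node has two legs with different first edges and at most $D$ edges each.

In condition (A4) of [1], each hidden node is a middle node of an observed quartet of diameter at most $\delta$. It therefore has legs in three directions whose lengths have pairwise sums at most $\delta$. So we may take

$$2D\le\delta. \tag{1}$$

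### 2.3. Conditional correlation decay

For $x\in\{\pm1\}^V$, let $\mu_x$ be the law of $X_H$ given $X_V=x$. For $B\subseteq H$, put $\mu_x^B=\mu_x(\cdot\mid X_{H\setminus B}=+)$. Let $B_L(A)$ be the set of nodes within distance $L$ of $A$ in the induced graph $G[H]$.

**Definition 1.** The law $\mu_x$ has *$(L,\zeta)$-decay* if, whenever $A\subseteq H$ and $B_L(A)\subseteq B\subseteq H$, the laws of $X_A$ under $\mu_x$ and $\mu_x^B$ are within total variation distance $|A|\zeta$.

## 3. Background on Ising models

Put $t_e=\tanh|\theta_e|$ and $t(\pi)=\prod_{e\in\pi}t_e$. Define

$$h_u=\operatorname{atanh}\mathbb E X_u,\qquad \psi_\theta(h)=\operatorname{atanh}(\tanh\theta\tanh h),\qquad \psi_\theta'(h)=\frac{\sinh2\theta}{\cosh2h+\cosh2\theta}.$$

Consider an Ising model on a graph $F$, and a node $u$ with neighbors $v_1,\dots,v_m$. Weitz's recursion [20] states that

$$h_u=\phi_u+\sum_{k=1}^m\psi_{\theta_{uv_k}}\big(h^{(k)}_{v_k}\big). \tag{2}$$

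Here $h^{(k)}$ refers to the model on $F-u$ in which $\theta_{uv_l}$ is added to the field at $v_l$ for $l<k$ and subtracted for $l>k$. It follows by telescoping the odds of $X_u$, changing the spin seen by one neighbor at a time.

Let $\Sigma_F(u,v)$ be the sum of $t(\pi)$ over all paths from $u$ to $v$ in $F$. Part (a) of the next lemma is a standard consequence of (2); compare [7].

**Lemma 1.** *For an Ising model on $F$ and distinct nodes $u,v,w$:*

*(a) $|\rho_{uv}|\le\Sigma_F(u,v)$.*

*(b) $|\rho_{uv}-\rho_{uw}\rho_{wv}|\le\Sigma_{F-w}(u,v)$.*

*(c) If $uv$ is an edge and the width is at most $\lambda$, then $|\rho_{uv}|\ge(t_{uv}-\Sigma_{F-uv}(u,v))/\cosh^2\lambda$.*

*Proof.* See Appendix A.1.

A model is *ferromagnetic* if all $\theta_{uv}$ and $\phi_u$ are nonnegative. We use three known facts about such models.

- Each $\mathbb EX_u$ is nonnegative and nondecreasing in every parameter (Griffiths; see [13, Chapter 3]).
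- Conditioning more spins to be $+1$ increases the law stochastically (FKG; see [13, Chapter 3]).
- The function $S\mapsto P(X_i=+\mid X_S=+)$ is monotone and submodular [5].

## 4. Method and guarantees for structure estimation

### 4.1. Overview of algorithm

Suppose the edges have lengths $d_e\in[\tau,d_{\max}]$, where $0<\tau\le1$. Set

$$r=(2D+1)d_{\max},\qquad R=r+\tau,\qquad \varepsilon=\tau/20.$$

Let $d(i,j)$ be the least length of a latent path between $i,j\in V$, or $\infty$ if there is none. A symmetric estimate $\hat d$ is *accurate* if

$$|\hat d(i,j)-d(i,j)|\le\varepsilon\quad\text{whenever}\quad\min\{\hat d(i,j),d(i,j)\}\le R.$$

**Algorithm 1 (TripleGluing).**

1. Call a triple $T=\{a,b,c\}\subseteq V$ *usable* if its three estimated distances are at most $r+3\varepsilon$. Call it *short* if they are at most $r+\varepsilon$. Put
$$\hat\ell(a;T)=\tfrac12\big(\hat d(a,b)+\hat d(a,c)-\hat d(b,c)\big).$$
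2. Link usable triples $T,T'$ if they share two nodes $a,b$ and $|\hat\ell(a;T)-\hat\ell(a;T')|<\tau/2$. Create a hidden node for each connected class that contains a short triple.
3. For each pair with $\hat d(a,b)\le r+\varepsilon$, place $a$ at $0$ and $b$ at $\hat d(a,b)$. Place the class of each short triple $T\supset\{a,b\}$ at $\hat\ell(a;T)$. Join any two distinct nodes placed for this pair by a *candidate edge*, whose estimated length is the distance between their positions. If several values arise for one candidate, keep any one.
4. Simultaneously delete each candidate $uv$, of estimated length $\hat l$, for which the candidate graph has a latent $u$–$v$ path of total estimated length at most $2\hat l$ whose edges are all shorter than $\hat l$. Output the remaining graph.

**Proposition 1.** *Suppose hidden nodes have degree at least three and the depth is at most $D$. Suppose every cycle with at most three observed nodes has $d$-length greater than $4R$. Given an accurate $\hat d$, Algorithm 1 recovers $G$ in time $p^{O(1)}$.*

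*Proof.* See Appendix A.2.

It remains to obtain distances. Let $f_{ij}(a,b\mid x)$ be the probability that $(X_i,X_j)=(a,b)$, given that the other observed variables agree with $x$. Define the odds ratio and the *score*

$$\Gamma_{ij}(x)=\frac{f_{ij}(x_i,x_j\mid x)\,f_{ij}(-x_i,-x_j\mid x)}{f_{ij}(-x_i,x_j\mid x)\,f_{ij}(x_i,-x_j\mid x)},\qquad s_{ij}(x)=\beta^2|\Gamma_{ij}(x)-1|.$$

Given estimates $\hat s_{ij}^{(k)}$ of the scores at configurations $x^{(1)},\dots,x^{(N)}$, we use

$$\hat d(i,j)=\frac1N\sum_{k=1}^N\min\{M,-\log\hat s^{(k)}_{ij}\}. \tag{3}$$

The constants $\beta$ and $M$ are fixed in Appendix A.3. For Theorem 1, the configurations are the samples themselves, and $f_{ij}$ is fitted by regression. For Theorem 2, we use only the all-plus configuration and estimate $f_{ij}$ greedily. Theorem 3 uses ordinary correlations in place of (3).

### 4.2. Results for Ising models

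#### 4.2.1. Conditions for recovery

**(A1) Degree and depth.** Hidden nodes have degree at least three, and the depth is at most $D$.

**(A2) Bounded potentials.** Every edge has $|\theta_e|\ge\theta_{\min}$, and the width is at most $\lambda$. We normalize the bounds so that $0<\theta_{\min}\le1\le\lambda$.

**(A3) Conditional decay.** Every $\mu_x$ has $(L,\zeta(L))$-decay for all $L\ge1$, where $\zeta(L)\to0$.

**(A3′) Explicit conditional decay.** There are $C_0\ge1$ and $\alpha\in(0,1)$ such that, for all $u\in H$ and $k\ge0$, the $k$-edge paths from $u$ inside $G[H]$ satisfy $\sum_\pi t(\pi)\le C_0\alpha^k$.

We write $\Delta\ge3$ for a bound on the degrees. By (A2), we may assume $\Delta\le3\lambda/\theta_{\min}$.

Condition (A3′) implies (A3), and it involves only edges between two hidden nodes. It holds if $(\Delta_H-1)\tanh\theta_H<1$, where $\Delta_H\ge2$ and $\theta_H$ bound the degrees and absolute potentials within $G[H]$. It holds at *every* temperature if the components of $G[H]$ are paths, cycles, or of bounded size.

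#### 4.2.2. Guarantees

**Theorem 1 (Recovery under conditional decay).** *Assume (A1) and (A2).*

*(a) Under (A3), there is $C=C(\lambda,\theta_{\min},D,\zeta)$ with the following property. If $g_H\ge C$ and $n\ge C\log(p/\kappa)$, then $G$ can be recovered with probability at least $1-\kappa$ in time $np^C$.*

*(b) Under (A3′), put $K=(D+1)\log(2/\theta_{\min})$. There is $C=C(\lambda,C_0,\alpha)$ such that the same conclusion holds, in time $np^{CK}$, whenever*

$$g_H\ge CK,\qquad n\ge(2/\theta_{\min})^{C(D+1)}\log(p/\kappa).$$

**Theorem 2 (Ferromagnets at every temperature).** *Assume (A1) and (A2), and let the model be ferromagnetic. There is $C=C(\lambda,\theta_{\min},D)$ such that, if $g_H\ge C$ and $n\ge C\log(p/\kappa)$, then $G$ can be recovered with probability at least $1-\kappa$. The time is $Cn\,p^{O(1)}$, with an absolute exponent.*

**Theorem 3 (Optimal exponent at high temperature).** *Assume (A1), (A2), and $t_e\le t$ for all edges, where $(\Delta-1)t<1$. Let $\rho_{\min}\in(0,t]$ be a lower bound on $|\rho_e|$ over all edges. Suppose $G$ has no cycle shorter than an integer $g$ satisfying*

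$$t^{g/4}\le c_0\big(1-(\Delta-1)t\big)\rho_{\min}^{2D+1},\qquad c_0=1/2000. \tag{4}$$

*Then $G$ can be recovered with probability at least $1-\kappa$, in time $np^{O(1)}$ with an absolute exponent, whenever*

$$n\ge C(\lambda)\,\rho_{\min}^{-4D-2}\log(p/\kappa).$$

*For the choice $\rho_{\min}=\tanh\theta_{\min}/(2\cosh^2\lambda)$, the bound on edge correlations follows from (4).*

*Proofs.* See Appendices A.3–A.6.

**Remarks.**

1. *Comparison of hypotheses.* For fixed model bounds, the hypotheses of Theorem 1 of [1] imply those of our Theorems 1 and 3 for all large graphs. Our Theorems 1 and 2 allow $\Delta\tanh\theta_{\max}$ to be far above one.

2. *Comparison of sample sizes.* For fixed $\lambda$ and $D$, Theorem 3 and (1) give $n=O(\theta_{\min}^{-2\delta-2}\log p)$. This agrees with [1] when $\eta=1$ and improves the exponent whenever $\eta>1$. If the strongest edge is fixed and $\theta_{\min}\to0$, then $\eta\asymp\log(1/\theta_{\min})$. The bound of [1] is then superpolynomial in $1/\theta_{\min}$, while ours is polynomial.

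3. *Comparison of girths.* If $\Delta t<1$, condition (4) holds once $g\ge4(2D+1)\log\rho_{\min}/\log t+O(1)$. This is linear in the ratio of the extreme edge lengths. The requirement in [1] is quadratic in the corresponding ratio $\eta$.

### 4.3. Extension to general discrete models

Consider a pairwise model on an alphabet of size $q$, with $P(x)\propto\exp(\sum\theta_{uv}(x_u,x_v)+\sum\phi_u(x_u))$. Define the width using sup norms, and let $\Psi_e$ be the matrix with entries $\exp\theta_e(a,b)$. In Definition 1, let $+$ denote any fixed symbol.

**Theorem 4.** *Assume (A1), (A3), degrees at most $\Delta$, width at most $\lambda$, and $|\det\Psi_e|\ge\vartheta>0$ for every edge. Then the conclusion of Theorem 1(a) holds with $C=C(q,\Delta,\lambda,\vartheta,D,\zeta)$.*

*Proof.* See Appendix A.7.

## 5. Necessary conditions for graph estimation

The counting bound in [1] does not depend on the edge potentials. The following bound does.

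**Theorem 5.** *Let $D\ge1$, $\theta>0$ and $p\ge64\cdot4^D$. Consider zero-field Ising models on forests that satisfy (A1), have degrees at most four, and have all edge potentials equal to $\theta$. An estimator that recovers each of them with probability at least $1/2$ needs*

$$n\ge\frac{\log p}{18\cdot4^D(\tanh\theta)^{4D+2}}.$$

*Proof.* See Appendix A.8.

Thus, for fixed $D$, $\lambda$ and $\Delta\ge4$, Theorem 3 is optimal in both $\theta_{\min}$ and $p$. For $D\ge2$, the forests in the proof have $\delta=2D$, so the exponent $2\delta+2$ cannot be lowered in general.

## 6. Conclusion

A latent graph of large girth can be recovered from logarithmically many samples despite long-range correlations. It suffices that the hidden variables decorrelate given the observed ones, or that the model is ferromagnetic.

We have not settled the case of mixed signs with a strongly coupled hidden subgraph. The exponent in Theorem 1(b) is not claimed to be optimal. We also do not know whether the running time in Theorem 1 can be a fixed power of $p$.

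## Appendix: Proofs

### A.1. Proof of Lemma 1

(a) On the real line, $|\psi_\theta'|\le\tanh|\theta|$. Differentiating (2) and inducting on the number of nodes gives $|\partial h_u/\partial\phi_v|\le\Sigma_F(u,v)$, where the trivial path has weight one. This derivative equals $\operatorname{Cov}(X_u,X_v)/\operatorname{Var}X_u$. Multiply by the same bound with $u$ and $v$ exchanged.

(b) Every function of the binary variable $X_w$ is affine. The law of total covariance therefore gives

$$\rho_{uv}-\rho_{uw}\rho_{wv}=\frac{\mathbb E\operatorname{Cov}(X_u,X_v\mid X_w)}{\sqrt{\operatorname{Var}X_u\operatorname{Var}X_v}}.$$

Apply (a) to the conditional models on $F-w$. Then use Cauchy–Schwarz and $\mathbb E\operatorname{Var}(X_u\mid X_w)\le\operatorname{Var}X_u$.

(c) The marginal of $(X_u,X_v)$ is a two-node Ising model with potential $\theta'=\theta_{uv}+J$, where $J$ is the corresponding potential for $F-uv$. The number $J$ does not depend on $\phi_u,\phi_v$. Choose these two fields so that the marginal for $F-uv$ has zero fields. Then (a) gives $\tanh|J|\le\Sigma_{F-uv}(u,v)$.

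By subadditivity of $\tanh$ on $[0,\infty)$, we get $|\theta'|\ge t_{uv}-\Sigma_{F-uv}(u,v)$. In the original model, $\mathbb E[X_u\mid X_v=\pm1]=\tanh(a\pm\theta')$ for some $a$ with $|a\pm\theta'|\le\lambda$. So the regression coefficient of $X_u$ on $X_v$ has modulus at least $|\theta'|/\cosh^2\lambda$. The same holds with $u,v$ exchanged, and the product of the two coefficients is $\rho_{uv}^2$. ∎

### A.2. Proof of Proposition 1

The cycle assumption gives the following fact.

**(F)** Paths of total length at most $4R$ that together contain at most three observed nodes form a forest.

In particular, two nodes are joined by at most one latent path of length at most $R$.

*Triples.* The true distances in a usable triple $T$ are at most $r+4\varepsilon\le R$. By (F), its three latent paths form a tree. No node of $T$ is interior to one of these paths, so the tree consists of three legs at a hidden *center*. The estimate $\hat\ell(a;T)$ is within $3\varepsilon/2$ of the length of the leg ending at $a$.

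Two usable triples that share $a,b$ have their centers on the same path. Since $3\varepsilon<\tau/2<\tau-3\varepsilon$, they are linked exactly when their centers coincide.

Conversely, take three legs at a hidden node with different first edges. If their pairwise length sums are at most $r+2\varepsilon$, then by (F) their ends form a usable triple centered at that node. If the sums are at most $r$, the triple is short.

*Hidden nodes.* For $u\in H$ and a neighbor $v$, let $\ell(u,v)$ be the least length of a leg at $u$ that begins with $uv$. This is attained by following $uv$ and then, if $v$ is hidden, a shortest leg at $v$ that does not begin with $vu$. The result is a path by (F). Hence every $\ell(u,v)$ is at most $(D+1)d_{\max}$. The two smallest values at $u$ are at most $Dd_{\max}$.

It follows that shortest legs in the three best directions at $u$ give a short triple $T_u$.

Take any other short triple centered at $u$. Its pairwise leg sums are at most $r+2\varepsilon$. Replace its legs one at a time, first by the chosen shortest legs in the same directions. Then replace each leg outside the three best directions by a missing leg of $T_u$.

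No replacement increases a length. So every intermediate triple is usable and centered at $u$, and consecutive distinct triples are linked. Step 2 therefore creates exactly one node for each element of $H$.

*Candidates.* Every candidate corresponds to a unique latent path of length at most $R$. Its estimated length is within $3\varepsilon$ of the true length, so the relative error is at most $3/20$.

We claim that every edge $uv$ is a candidate. At each hidden endpoint, extend $uv$ by a shortest leg that does not begin with this edge. By (F), this gives a latent path of length at most $r$ between observed nodes $a,b$.

If $u$ is hidden, this path consists of two shortest legs at $u$: one in direction $v$, and one in the best other direction. Add a shortest leg in the best remaining direction. Two of the three legs have length at most $Dd_{\max}$, and the third has length at most $(D+1)d_{\max}$. So $u$ is the center of a short triple containing $a,b$. The same argument applies to $v$, which proves the claim.

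*Deletion.* Suppose a candidate of true length $l$ is not an edge. Every edge on its path is a candidate of estimated length at most $l-\tau+3\varepsilon<\hat l$. These estimates sum to at most $23l/20\le2\hat l$. So the candidate is deleted.

Suppose instead that a true edge $uv$ is deleted. The deleting path corresponds to a walk with hidden interior and true length at most

$$\tfrac{20}{17}\cdot2\cdot\tfrac{23}{20}\,d_{uv}<3R.$$

By (F), this walk uses $uv$. So some other candidate on the deleting path contains $uv$ as a proper subpath. Its estimated length is at least $d_{uv}+\tau-3\varepsilon>\hat l$, a contradiction.

Steps 1–3 enumerate polynomially many objects, and Step 4 is one shortest-path computation per candidate. ∎

### A.3. Distances from odds ratios

Write $C_\lambda$ for constants depending only on $\lambda$. Fix

$$\beta=\tfrac12e^{-4\lambda},\qquad \tau=\log\coth\lambda,\qquad d_{\max}=\log\coth\theta_{\min}+10\lambda,$$

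$$\Lambda=1+10\lambda/\tau,\qquad M=\Lambda(R+1),\qquad \xi=\tfrac12\varepsilon e^{-M}.$$

For $i,j\in V$, let $Q$ be the set of their hidden neighbors. Put $Y_{iu}=\exp(-2\theta_{iu}x_iX_u)$ and $Y_i=\prod_{u\in H}Y_{iu}$. If $x^S$ denotes $x$ with the coordinates in $S\subseteq\{i,j\}$ flipped, then

$$\frac{P(X_V=x^S)}{P(X_V=x)}=c_S(x)\,\mathbb E_{\mu_x}\prod_{k\in S}Y_k. \tag{5}$$

The factor $c_S(x)$ collects the potentials involving only observed nodes. It depends only on the spins at $i,j$ and their observed neighbors. Both factors on the right lie in $[e^{-4\lambda},e^{4\lambda}]$. Thus $f_{ij}$ and $\Gamma_{ij}$ are $C_\lambda$-Lipschitz functions of the law of $X_Q$, in total variation. Moreover,

$$\Gamma_{ij}(x)=e^{4\theta_{ij}x_ix_j}\frac{\mathbb E_{\mu_x}Y_iY_j}{\mathbb E_{\mu_x}Y_i\;\mathbb E_{\mu_x}Y_j}. \tag{6}$$

**Lemma 2 (Factorization).** *Assume (A2) and $g_H>8L+6$, and let $\mu_x$ have $(L,\zeta)$-decay. There are edge lengths*

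$$d_e(x)\in[\log(1/t_e),\ \log(1/t_e)+10\lambda]$$

*whose latent-path distances $d_x$ satisfy, for all distinct $i,j\in V$,*

$$|s_{ij}(x)-e^{-d_x(i,j)}|\le C_\lambda\Delta\zeta+e^{-\tau L}. \tag{7}$$

*Proof.* For a law $\nu$ of the hidden spins, define

$$w_e(\nu)=\begin{cases}|\rho_{uv}(\nu)|,&e=uv,\quad u,v\in H,\\ \beta\sqrt{\operatorname{Var}_\nu Y_{iu}}\big/\mathbb E_\nu Y_{iu},&e=iu,\quad i\in V,\ u\in H,\\ \beta^2|e^{4\theta_{ij}x_ix_j}-1|,&e=ij,\quad i,j\in V.\end{cases}$$

Let $e^{-d_e(x)}$ be the point of $[e^{-10\lambda}t_e,t_e]$ nearest to $w_e(\mu_x)$. These lengths do not depend on the pair being considered.

Fix $i,j$, and put $B=B_{2L}(Q)$ and $\nu=\mu_x^B$. We claim that $F=G[B\cup\{i,j\}]$ is a forest. Grow a breadth-first forest from $i$ and $j$. Its two trees have height at most $2L+1$. An extra edge within one tree, or two edges between the trees, would close a cycle of length at most $8L+6$ with at most two observed nodes.

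Under $\nu$, the spins in $B$ form an Ising model on a forest, with width at most $\lambda$. For each edge of $F$,

$$e^{-10\lambda}t_e\le w_e(\nu)\le t_e. \tag{8}$$

For edges within $H$, this is Lemma 1(a) and (c). For the other edges it follows from

$$\operatorname{Var}_\nu Y_{iu}=\sinh^2(2\theta_{iu})\operatorname{Var}_\nu X_u,\qquad |e^{\pm4\theta}-1|=2e^{\pm2\theta}\sinh2|\theta|,$$

together with $2t_e\le\sinh2|\theta_e|\le2e^{2\lambda}t_e$, $\ e^{-2\lambda}\le\operatorname{Var}_\nu X_u\le1$, and $e^{-2\lambda}\le Y_{iu}\le e^{2\lambda}$.

Let $s^\nu$ be the score obtained by substituting $\nu$ in (6). By decay, $|s^\nu-s_{ij}(x)|\le C_\lambda\Delta\zeta$.

The components of $G[B]$ are independent under $\nu$. Each contains at most one neighbor of $i$ and at most one neighbor of $j$. A component cancels in (6) unless it contains both. Hence $s^\nu=0$ if $F$ has no $i$–$j$ path. If it has such a path $\pi$, then

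$$s^\nu=\prod_{e\in\pi}w_e(\nu). \tag{9}$$

This is immediate if $\pi$ is a single edge. If $\pi=(i,u,\dots,v,j)$, the ratio in (6) differs from one by

$$\frac{\operatorname{Cov}_\nu(Y_{iu},Y_{jv})}{\mathbb E_\nu Y_{iu}\,\mathbb E_\nu Y_{jv}}.$$

The variables $Y_{iu},Y_{jv}$ are affine in $X_u,X_v$, and correlations multiply along a tree. This proves (9), including the case $u=v$.

Every latent $i$–$j$ path with at most $L$ edges lies in $F$. If there is none, both $s^\nu$ and $e^{-d_x(i,j)}$ are at most $e^{-\tau L}$, and (7) follows.

Otherwise $\pi$ is the only such path, and $B$ contains the radius-$L$ balls around its hidden nodes. Each $w_e$ is a $C_\lambda$-Lipschitz function of a one- or two-node marginal, since variances are bounded below. By decay and (8), $|w_e(\nu)-e^{-d_e(x)}|\le C_\lambda\zeta$ for $e\in\pi$.

All these factors are at most $e^{-\tau}$, and $ke^{-\tau(k-1)}$ is bounded in $k$. So the two products along $\pi$ differ by at most $C_\lambda\zeta$. Every other latent $i$–$j$ path has weight at most $e^{-\tau L}$, which gives (7). ∎

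**Lemma 3 (Averaging).** *Assume (A1). Suppose Lemma 2 applies at $x^{(1)},\dots,x^{(N)}$, with the right side of (7) at most $\xi$. Suppose also that, for all $i\ne j$,*

$$\frac1N\sum_k|\hat s_{ij}^{(k)}-s_{ij}(x^{(k)})|\le\xi. \tag{10}$$

*Then Algorithm 1, with input (3), recovers $G$.*

*Proof.* Put $d_e=N^{-1}\sum_kd_e(x^{(k)})\in[\tau,d_{\max}]$. Since $e^{-\tau L}\le\xi$, we have $\tau g_H>8M>4R$. This gives the cycle condition of Proposition 1.

Let $\bar d(i,j)=N^{-1}\sum_k\min\{M,d_{x^{(k)}}(i,j)\}$. The map $y\mapsto\min\{M,-\log y\}$ is $e^M$-Lipschitz on $[0,\infty)$, so $|\hat d-\bar d|\le\varepsilon$. It remains to show that $\bar d(i,j)=d(i,j)$ whenever either is at most $R+1$.

In either case, some latent path $\pi$ has length at most $R+1$ at some $x^{(k)}$. Edge lengths at different configurations differ by a factor of at most $\Lambda$. So $\pi$ has length at most $M$ at all of them. Since $\tau g_H>2M$, every other latent $i$–$j$ path has length greater than $M$ at all of them. Both $\bar d(i,j)$ and $d(i,j)$ therefore equal the average length of $\pi$. ∎

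### A.4. Proof of Theorem 1

We first check that (A3′) implies (A3). The law $\mu_x$ is a mixture over boundary conditions on $H\setminus B$. Changing the boundary condition changes fields only at distance at least $L$ from $A$, each by at most $2\lambda$.

Reveal the spins of $A$ one at a time. Conditioning on earlier spins only deletes nodes and shifts fields. The derivative bound from Appendix A.1 shows that each conditional probability changes by at most

$$\zeta(L)=\lambda C_0\alpha^L/(1-\alpha). \tag{11}$$

Sequential coupling gives (A3).

Write $\|\Phi\|_1$ for the sum of the absolute values of the coefficients of a polynomial $\Phi$.

**Lemma 4 (Polynomial approximation).** *Assume (A2) and (A3), and let $0<\gamma\le1/2$. Each function $x\mapsto f_{ij}(a,b\mid x)$ is uniformly within $\gamma$ of a multilinear polynomial $\Phi$ with degree at most $k_0$ and $\|\Phi\|_1\le2^{k_0+1}$. Here $k_0$ depends only on $\lambda,\Delta,\zeta,\gamma$. Under (A3′), one may take $k_0\le C(\lambda,C_0,\alpha)\log(1/\gamma)$.*

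*Proof.* Apply (5) with $x_i=x_j=+1$, and replace $\mu_x$ by $\mu_x^{B_L(Q)}$. This changes $f_{ij}$ by at most $C_\lambda\Delta\zeta(L)$. The result is a $[0,1]$-valued function of at most $k_0=2\Delta^{L+3}$ coordinates. Its multilinear expansion proves the first assertion once $L$ is large.

Now assume (A3′). Put $U=V\setminus\{i,j\}$. Extend $f_{ij}$ to $y\in\mathbb R^U$ by using the fields $\phi_u+\sum_{v\in U}\theta_{uv}y_v$ on $H\cup\{i,j\}$.

Let $\Omega=C_0/(1-\sqrt\alpha)$, and choose $\sigma>0$ such that

$$\lambda\sigma\Omega\le\frac{1-\sqrt\alpha}{2},\qquad \lambda\sigma\Big(1+\frac{\lambda\Omega}{\sqrt\alpha}\Big)\le\frac1{20}.$$

For power series in $z=(z_v)_{v\in U}$, use the submultiplicative norm $\|\sum_\omega c_\omega z^\omega\|=\sum_\omega|c_\omega|\sigma^{|\omega|}$.

*Step 1: a bound around every real point.* For $|\operatorname{Im}h|\le\pi/4$ we have $\operatorname{Re}\cosh2h\ge0$, and so $|\psi'_\theta(h)|\le2\tanh|\theta|$. Apply Cauchy's estimate with radius $1/2$, and use $|\psi_\theta'|\le\tanh|\theta|$ on the real line for the first coefficient. At a real point $h$, the $k$th Taylor coefficient of $\psi_\theta$ then has modulus at most $2^{k-1}\tanh|\theta|$, for all $k\ge1$. Thus

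$$\|\psi_\theta(h+Z)-\psi_\theta(h)\|\le\tanh|\theta|\,\frac{\|Z\|}{1-2\|Z\|}\qquad\text{if }\|Z\|<\tfrac12. \tag{12}$$

For an induced subgraph $F$ of $G[H]$, let $\Omega_F(u)=\sum_\pi\alpha^{-|\pi|/2}t(\pi)$, summed over paths from $u$ in $F$. Then

$$\Omega_F(u)=1+\alpha^{-1/2}\sum_{v\sim u}t_{uv}\Omega_{F-u}(v)\le\Omega.$$

Give each node $u$ of $F$ an arbitrary real field plus $\sum_{v\in U}\theta_{uv}z_v$. This perturbation has norm at most $\lambda\sigma$. Induction on $|F|$, using (2) and (12), gives

$$\|h_u(z)-h_u(0)\|\le\lambda\sigma\,\Omega_F(u).$$

Indeed, the choice of $\sigma$ keeps every denominator in (12) at least $\sqrt\alpha$.

Apply (2) once more at $i$, with $X_j$ fixed. This gives $\|h_i(z)-h_i(0)\|\le1/20$, and the same holds for $j$ with $X_i$ fixed.

A ratio of two of the four probabilities $f_{ij}(a,b\mid y+z)$ is a product of at most two factors $e^{\pm2h_i}$ or $e^{\pm2h_j}$. Hence

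$$f_{ij}(a,b\mid y+z)=\frac{f_{ij}(a,b\mid y)}{\sum_{a',b'}f_{ij}(a',b'\mid y)e^{Z_{a'b'}}},\qquad \|Z_{a'b'}\|\le\tfrac15.$$

The denominator is within $e^{1/5}-1<1/2$ of one. Writing $f=f_{ij}(a,b\mid\cdot)$, we conclude that

$$\|f(y+z)\|\le2\qquad\text{for every real }y. \tag{13}$$

*Step 2: interpolation.* Fix $x\in\{\pm1\}^U$. By (13), the function $s\mapsto f(sx)$ extends analytically to a disc of radius $\sigma$ about every real point, with modulus at most two. These extensions agree on overlaps, so they cover the strip $|\operatorname{Im}s|<\sigma$.

The map $\varphi(w)=(4\sigma/\pi)\operatorname{atanh}w$ sends the unit disc into this strip. It sends $w_0=\tanh(\pi/(4\sigma))$ to $1$. Expand

$$f(\varphi(w)x)=\sum_{k\ge0}\Phi_k(x)w^k.$$

Cauchy's estimate gives $|\Phi_k(x)|\le2$. Since $\varphi(0)=0$, each $\Phi_k$ is a polynomial in $x$ of degree at most $k$. The coefficients of $\varphi$ are nonnegative and $\varphi(1/2)<\sigma$, so (13) at $y=0$ gives $\sum_k2^{-k}\|\Phi_k\|_1\le2$.

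Consequently $\Phi=\sum_{k\le k_0}w_0^k\Phi_k$ has $\|\Phi\|_1\le2^{k_0+1}$ and error at most $2w_0^{k_0+1}/(1-w_0)$. Reducing by $x_v^2=1$ increases neither the degree nor the norm. ∎

*Regression.* Put $b_0=2^{k_0+1}$. For each $i,j,a,b$, regress the indicator of $(X_i,X_j)=(a,b)$ on $X_U$ by least squares. Use multilinear polynomials of degree at most $k_0$ and norm at most $b_0$.

Compute a fit $\hat f$ whose mean squared loss is within $\gamma^2$ of the minimum. The Frank–Wolfe method does this in $O(b_0^2/\gamma^2)$ gradient evaluations [16].

Let $Z$ be the indicator minus $f(X_U)$, and let a subscript $n$ denote an empirical norm or mean. Comparing $\hat f$ with the polynomial from Lemma 4 gives

$$\|\hat f-f\|_n^2\le2\gamma^2+4b_0\max_{S\subseteq U,\ |S|\le k_0}\Big|\mathbb E_n\Big[Z\prod_{v\in S}X_v\Big]\Big|.$$

Each variable being averaged is centered and bounded by one. By Hoeffding's inequality, all the fits satisfy $\|\hat f-f\|_n\le2\gamma$ with probability at least $1-\kappa$, provided

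$$n\ge8b_0^2\gamma^{-4}\log(4p^{k_0+2}/\kappa). \tag{14}$$

Clip the fitted values to $[(1+e^{2\lambda})^{-2},1]$, which contains the true values, and substitute them into the score. The score is $C_\lambda$-Lipschitz on this range. Thus (10) holds at the $n$ sample points if $\gamma=\xi/C_\lambda$.

Choose $L$ so that the right side of (7) is at most $\xi$. Lemma 3 now proves part (a).

Under (A3′), both $\log(1/\xi)$ and $\log\Delta$ are $O(K)$. By (11) and Lemma 4, we may take $L=O(K)$ and $k_0=O(K)$, with constants depending only on $\lambda,C_0,\alpha$. Substituting into (14) proves part (b). ∎

### A.5. Proof of Theorem 2

Conditioning observed spins to be $+1$ creates a positive field near every hidden node. We show that this forces decay.

**Lemma 5.** *Assume (A1) and (A2) for a ferromagnetic model. There is a function $\zeta(L)\to0$, depending only on $\lambda,\theta_{\min},D$, with the following property. Let $L\ge D$, $g_H>2L+1$ and $A\subseteq H$. Let $S\subseteq S'\subseteq W\setminus B_L(A)$, where $S$ contains all observed neighbors of $B_L(A)$. Then the laws of $X_A$ given $X_S=+$ and given $X_{S'}=+$ are within total variation distance $|A|\zeta(L)$.*

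*Proof.* Fix $u\in A$. The ball $B_L(u)$ induces a tree, which we root at $u$. Fix its observed neighbors to $+1$. Consider two models on this tree: one deletes all edges to other hidden nodes, and the other fixes those nodes to $+1$. By Griffiths' inequality, both conditional means of $X_u$ lie between its means in these two models.

Let $h_v^-$ and $h_v^+$ be the respective values of $h_v$ in the subtree rooted at $v$. Then $0\le h_v^-\le h_v^+\le\lambda$. At levels less than $L$,

$$h_v^\pm=\phi_v+\sum_{i\in V}\theta_{vi}+\sum_{c\text{ child of }v}\psi_{\theta_{vc}}(h_c^\pm).$$

A node at level at most $L-D$ has a leg of at most $D$ edges that does not start toward its parent. This leg descends in the tree until it reaches $V$. Following the recursion along it gives $h_v^-\ge h_0:=(\tanh\theta_{\min})^D$.

For $\theta>0$, the function $\psi_\theta$ is strictly concave on $[0,\infty)$ and vanishes at zero. By compactness, there is $\chi\in(0,1)$ such that

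$$h\psi'_\theta(h)\le\chi\psi_\theta(h)\qquad\text{for }h\in[h_0,\lambda],\ \theta\in[\theta_{\min},\lambda].$$

Suppose $h_c^-\ge h_0$ and $h_c^+\le(1+\epsilon)h_c^-$ for all children $c$ of $v$. Concavity gives $\psi(h_c^+)\le(1+\chi\epsilon)\psi(h_c^-)$, and hence $h_v^+\le(1+\chi\epsilon)h_v^-$.

Start at level $L-D$ with $\epsilon=\lambda/h_0$. We obtain

$$h_u^+-h_u^-\le\zeta(L):=\lambda^2\chi^{L-D}/h_0.$$

By FKG, the two conditional laws have a monotone coupling. Under it, each spin of $A$ disagrees with probability at most $\zeta(L)$. ∎

Taking $S=V$ and $S'=W\setminus B$ shows that $\mu_+$ has $(L,\zeta(L))$-decay. Choose a large constant $L$ and assume $g_H>8L+6$. By Lemma 3 with $N=1$, it suffices to estimate every $f_{ij}(\cdot\mid+)$ to a small constant accuracy.

Put $U=V\setminus\{i,j\}$ and

$$m_1=P(X_i=+\mid X_U=+),\quad m_2=P(X_j=+\mid X_{U\cup\{i\}}=+),\quad m_3=P(X_i=+\mid X_{U\cup\{j\}}=+).$$

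These numbers are at least $1/2$. Three of the four required probabilities are $m_1m_2$, $m_1(1-m_2)$ and $m_1m_2(1-m_3)/m_3$, and they determine the fourth. So it suffices to estimate $m_1,m_2,m_3$.

Let $U_0$ consist of the nodes of $U$ within distance $L+2$ of $\{i,j\}$. Identity (5) also holds with $U_0\cup\{i,j\}$ in place of $V$. Apply Lemma 5 with $A=Q$, $S=U_0\cup\{i,j\}$ and $S'=V$. It shows that replacing $U$ by $U_0$ changes each $m_l$ by at most $C_\lambda\Delta\zeta(L)$.

Each target therefore has the form $I(U')$, where $I$ is monotone and submodular, and some $S^*\subseteq U'$ satisfies

$$|S^*|\le s:=2\Delta^{L+3},\qquad I(S^*)\ge I(U')-C_\lambda\Delta\zeta(L).$$

As in [5], start with $S_0=\varnothing$ and repeatedly add the element of $U'$ that maximizes the empirical value of $I$. Stop after $k$ steps, or when $U'$ is exhausted.

Suppose all empirical values on sets of size at most $k$ have error at most $\gamma$. If the gap $I(S^*)-I(S_m)$ is positive, submodularity provides an element that closes a fraction $1/s$ of it. The greedy choice loses at most $2\gamma$ relative to that element. So the final gap is at most $e^{-k/s}+2s\gamma$. Also $I(S_m)\le I(U')$ throughout.

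Choosing $L$, then $k$, then $\gamma$ gives any prescribed accuracy. Since $P(X_S=+)\ge2^{-|S|}$, Hoeffding's inequality gives the required empirical estimates from $C\log(p/\kappa)$ samples. The $O(p^2)$ greedy runs take time $Cnp^3$ in total. ∎

### A.6. Proof of Theorem 3

Put $L=\lceil g/2\rceil-1$. Two nodes are joined by at most one path with at most $L$ edges. A path with $k>L$ edges and given endpoints is therefore determined by its first $k-L$ edges. The total weight of all such long paths is at most

$$\sum_{k>L}\Delta(\Delta-1)^{k-L-1}t^k\le\zeta_0:=\frac{3t^L}{2(1-(\Delta-1)t)}.$$

We have $t<1/2$, and (4) forces $g>4$. Hence (4) gives

$$\zeta_0\le\tfrac32c_0\rho_{\min}^{2D+1},\qquad g\zeta_0/t\le\tfrac32c_0\,g\,2^{1-g/4}\le7c_0.$$

Lemma 1(c) now proves the last assertion of the theorem. Lemma 1(a) gives $|\rho_e|\le b:=t+\zeta_0\le0.6$, and $b^k\le2t^k$ for $k\le g$.

Take $d_e=-\log|\rho_e|$, $\tau=1/2$ and $d_{\max}=-\log\rho_{\min}$. Then $e^{-r}=\rho_{\min}^{2D+1}$. Since $b^g\le2c_0^4e^{-4r}<e^{-4R}$, every cycle has $d$-length greater than $4R$.

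*Estimating path lengths.* Let $\pi$ be a $u$–$v$ path with at most $L$ edges. If it has an interior node, every $u$–$v$ path avoiding that node is long. Apply Lemma 1(b) at the second node of $\pi$ and induct. This gives

$$\Big|\rho_{uv}-\prod_{e\in\pi}\rho_e\Big|\le\frac{\zeta_0}{1-b}\le3\zeta_0.$$

If there is no such path, then $|\rho_{uv}|\le\zeta_0$. Every long path has $\prod_e|\rho_e|\le2t^{L+1}\le\zeta_0$. Let $d_G$ denote the least $d$-length over all paths, latent or not. We have shown that

$$\big||\rho_{uv}|-e^{-d_G(u,v)}\big|\le4\zeta_0\le6c_0e^{-r}.$$

All variances are at least $1/\cosh^2\lambda$. By Hoeffding's inequality, the stated sample size estimates all observed correlations within $c_0e^{-r}$, with probability at least $1-\kappa$. On this event, $\tilde d=-\log|\hat\rho|\ge0$ is within $\varepsilon=1/40$ of $d_G$ whenever either is at most $R+1$.

*Discarding paths through observed nodes.* Set $\hat d(i,j)=\infty$ if some $v\in V\setminus\{i,j\}$ satisfies

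$$\tilde d(i,v)+\tilde d(v,j)\le\tilde d(i,j)+\tau. \tag{15}$$

Otherwise set $\hat d(i,j)=\tilde d(i,j)$. To check accuracy, suppose $\min\{\hat d(i,j),d(i,j)\}\le R$. Then a shortest $i$–$j$ path $\pi$ has length at most $R+\varepsilon$.

If $\pi$ had an observed interior node, that node would satisfy (15). The cycle bound would also give $d(i,j)>R$, a contradiction. So $\pi$ is latent, and $d(i,j)=d_G(i,j)$.

If some $v$ satisfied (15), both terms on the left would be at most $R+1$. We would get

$$d_G(i,v)+d_G(v,j)\le d(i,j)+\tau+3\varepsilon.$$

The three shortest paths would have total length at most $4R$, so they would form a tree. As $v\notin\pi$, the left side would then be at least $d(i,j)+2\tau$, a contradiction. Thus $\hat d$ is accurate, and Proposition 1 applies. ∎

### A.7. Proof of Theorem 4

Use the score $s_{ij}(x)=\beta^2|\det\Gamma|$, where $\Gamma$ is now the $q\times q$ matrix

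$$\Gamma_{ab}=\frac{f_{ij}(a,b\mid x)\,f_{ij}(x_i,x_j\mid x)}{f_{ij}(a,x_j\mid x)\,f_{ij}(x_i,b\mid x)}.$$

Identity (5) holds for a change of $x_i$ to $a$, with $Y_{iu}=\Psi_{iu}(a,X_u)/\Psi_{iu}(x_i,X_u)$. It remains to supply replacements for (8) and (9).

Let $\nu$ be the forest law from Lemma 2. Write $\nu_{uv}$ for its pair marginal matrix, and put $z_u=\prod_c\nu(X_u=c)$. Let $N_{iu}$ be the matrix $\Psi_{iu}(a,c)/\Psi_{iu}(x_i,c)$, with each row normalized to have mean one under the law of $X_u$.

If the forest has no $i$–$j$ path, $\Gamma$ is the all-ones matrix and the score is zero. If the path is $(i,u,\dots,v,j)$, the same cancellation as before gives $\Gamma=N_{iu}\nu_{uv}N_{jv}^{\mathsf T}$. By the Markov property, (9) holds with edge weights

$$w_{uv}=\frac{|\det\nu_{uv}|}{\sqrt{z_uz_v}},\qquad w_{iu}=\beta\sqrt{z_u}\,|\det N_{iu}|.$$

If the path is the edge $ij$, then $\Gamma$ is $\Psi_{ij}$ with rows and columns rescaled, and we let $w_{ij}$ be its score.

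Each edge matrix above is a row and column rescaling of $\Psi_e$, with entries bounded above and below. So each weight is $|\det\Psi_e|$ times a factor bounded above and below by positive constants.

The weight of an edge within $H$ is the geometric mean of the absolute determinants of two stochastic matrices whose entries are bounded below. By Hadamard's inequality, it is bounded away from one. A small constant $\beta$ ensures the same for the other edges. All weights therefore lie in a fixed interval $[w_-,w_+]\subset(0,1)$, and they are Lipschitz in the marginals.

Lemmas 2 and 3 now hold with the same proofs, projecting onto this interval and taking

$$\tau=\min\{1,-\log w_+\},\qquad d_{\max}=-\log w_-,\qquad \Lambda=1+d_{\max}/\tau.$$

The first paragraph of the proof of Lemma 4 approximates $f_{ij}$ by a function of $k_0$ coordinates. In the regression, use the indicators of assignments to at most $k_0$ coordinates as features, with $b_0=q^{k_0}$. There are at most $(qp)^{k_0}$ features, so the same estimates apply. ∎

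### A.8. Proof of Theorem 5

Take a tree of height $D$ whose root has three children and whose other internal nodes have two. Its $k=3\cdot2^{D-1}$ leaves are observed. Put $t=\tanh\theta$, and let $Z$ be the conditional mean of the root spin given the leaves.

We first show that $\mathbb EZ^2\le kt^{2D}$, a bound of the type proved in [12]. Passing through an edge multiplies a conditional mean by $t$. Two conditionally independent groups of leaves with conditional means $a,b$ combine to give $(a+b)/(1+ab)$. Their joint law has density $1+ab$ relative to the product of their laws. Averaging over the symmetric sign of $b$ gives

$$\frac12\Big[\frac{(a+b)^2}{1+ab}+\frac{(a-b)^2}{1-ab}\Big]=\frac{a^2+b^2-2a^2b^2}{1-a^2b^2}\le a^2+b^2.$$

So second moments are subadditive, and the bound follows by induction.

Take $N=\lfloor p/(2k)\rfloor\ge\sqrt p$ pairs of these trees, and leave any remaining observed nodes isolated. Let $P_0$ be the observed law. Let $P_m$ be the observed law after joining the roots of the $m$th pair. These $N$ graphs are distinct and belong to the stated class.

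The likelihood ratio $dP_m/dP_0$ is $1+tZZ'$, where $Z,Z'$ are independent under $P_0$. Hence

$$\mathrm{KL}(P_m\|P_0)\le\chi^2(P_m\|P_0)=t^2(\mathbb EZ^2)^2\le k^2t^{4D+2}.$$

Fano's inequality gives $nk^2t^{4D+2}\ge\frac12\log N-\log2\ge\frac18\log p$, since $p\ge256$. Finally, $8k^2=18\cdot4^D$. ∎
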